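\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Hess}{\operatorname{Hess}}

\title{On the step size of SGD in geodesically convex\\ over-parametrized learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For smooth convex losses in Euclidean space, interpolation allows stochastic gradient descent (SGD) to use a step size that does not depend on the condition number $\kappa$. Under the Polyak-\L{}ojasiewicz (PL) condition alone, Bassily, Belkin and Ma proved exponential convergence with a step size that does depend on $\kappa$, and asked whether it has to. In this note we show that on Riemannian manifolds it has to, even for geodesically convex losses, and we find the dependence up to absolute constants. Consider $\beta$-smooth, geodesically convex, interpolating losses whose average is PL. At batch size $m$, the largest constant step size with a convergence guarantee that is uniform over all complete manifolds has order $\beta^{-1}\min\{1,\sqrt{m/\kappa}\}$. Over Hadamard manifolds, and for $m=1$, it has order $\beta^{-1}\max\{\kappa^{-1/2},\zeta^{-2/3}\}$, where $\zeta$ is the usual factor combining curvature and initial distance. With steps between a constant multiple of this value and $2/\beta$, SGD can be trapped forever on a strongly convex problem with two samples and two parameters.
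\end{abstract}

\section{Introduction}

When a model fits every training example, the noise in SGD vanishes at the solution, and a fixed step size can give exponential convergence. The size of that step then decides the speed of the method.

Let $\cL=\frac1n\sum_i\ell_i$ be an average of non-negative $\beta$-smooth losses with $\inf\cL=0$. Suppose that the PL condition $\|\nabla\cL\|^2\ge\alpha\cL$ holds, and put $\kappa=\beta/\alpha$. Bassily, Belkin and Ma~\cite{BBM18} give two analyses of SGD with batch size $m$. The first follows the value of the loss. It needs no convexity, and its recursion permits steps of order $\beta^{-1}\min\{1,m/\kappa\}$. The second, which builds on~\cite{MBB18}, follows the distance to a minimizer. It applies to a class of convex losses and permits steps of order $1/\beta$. They ask whether the dependence on $\alpha$ in the first step size is necessary. They also name optimization on manifolds as a setting in which the PL condition is preferable to geodesic convexity.

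The purpose of this note is to answer their question for geodesically convex losses. The first analysis carries over to any manifold unchanged, and gives $O(\kappa^2)$ iterations for $m=1$ (we omit logarithms in this section). The second is affected by curvature. On a Hadamard manifold\footnote{A complete, simply connected manifold of non-positive sectional curvature.} with curvature at least $-k^2$, the comparison inequality of Zhang and Sra~\cite{ZS16} turns its step size into $1/(\beta\zeta)$ and its iteration count into $O(\kappa\zeta)$. Here $\zeta=1+kD$, and $D$ is the initial distance to the minimizers. We show that neither bound is optimal, and that the Euclidean step size is out of reach. The findings for smooth, geodesically convex, interpolating losses with a PL average are as follows.

\begin{itemize}
\item[] {\it Convexity does not remove $\alpha$ from the step size.} There is a Hadamard surface with two convex losses and a strongly convex average, on which single-sample SGD never reduces the loss below half of its initial value if its steps lie in $[C/(\beta\sqrt\kappa),\,2/\beta]$. This holds for every order of the samples. Gradient descent with step size $1/\beta$ converges on the same problem.

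\item[] {\it The step size scales as the square root of the batch size.} With no assumption on curvature, the threshold has order $\beta^{-1}\min\{1,\sqrt{m/\kappa}\}$. This is the geometric mean of the two step sizes above. The worst-case number of iterations has order $\kappa\max\{1,\sqrt{\kappa/m}\}$, and no schedule of steps bounded by $2/\beta$ improves it.

\item[] {\it The price of curvature is $\zeta^{2/3}$.} On Hadamard manifolds, single-sample SGD with the best constant step size needs on the order of $\kappa\min\{\sqrt\kappa,\zeta^{2/3}\}$ iterations in the worst case. The two earlier analyses together give $\kappa\min\{\kappa,\zeta\}$.
\end{itemize}

\noindent{\bf Technical contributions:}
Our main contributions are the lower bounds of Sections~\ref{sec:trap} and~\ref{sec:batch}. Both use the fact that a stochastic gradient can be almost orthogonal to the direction of the minimizer. A geodesic that starts slightly inward can then end farther out than it began. The difficulty is to bend the geodesics enough while keeping every loss convex and smooth on the whole manifold. Sections~\ref{sec:free} and~\ref{sec:curv} contain the matching upper bounds.

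The lower bounds are worst-case over manifolds and concern SGD only. They do not address non-convex losses in flat space, or any particular manifold such as hyperbolic space. We use one smoothness constant for both $\ell_i$ and $\cL$, and we do not determine the joint dependence on $m$ and $\zeta$.

\paragraph{Examples and Related Work:}
The PL condition was brought into wide use in machine learning by~\cite{KNS16}, and its deterministic oracle complexity was found in~\cite{YFL23}. In Euclidean space, SGD can take large steps under an ``aiming'' condition that is weaker than convexity~\cite{LDBDM23}. Near a minimizer of a $C^2$ PL function it attains the asymptotic rates of quadratics~\cite{KK26}. Our first example shows that the former result does not extend to all Hadamard manifolds.

Riemannian SGD was analyzed in~\cite{B13,ZS16}, and linear rates for a variance-reduced version were given in~\cite{ZRS16}. The work closest to our upper bounds is~\cite{MRP24}, on deterministic methods. It shows that gradient descent with steps of order $1/(\beta\zeta)$ stays within a constant multiple of its initial distance to a minimizer, and that proximal steps never increase this distance. It also reports that the distance decreases monotonically in experiments with gradient descent. Claim~\ref{cl:curv} below proves this monotonicity on Hadamard manifolds for steps up to order $1/(\beta\zeta^{2/3})$, and our first example shows that the exponent is sharp.

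Curvature is known to obstruct acceleration and to raise the oracle complexity of geodesically convex optimization~\cite{HM21,CB22,CB23,C26}. Those bounds apply equally to methods with exact gradients, whereas ours separate SGD from gradient descent. Our second construction borrows from~\cite{CB22} the idea of hiding small bumps inside a strongly convex function. It combines this with the classical device of making a curve geodesic by a conformal change of metric.

\section{Exponential Convergence of SGD on Any Complete Manifold}\label{sec:free}

Throughout, $\cM$ is a complete, connected, finite-dimensional Riemannian manifold.

\begin{defn}[Convexity and smoothness]
A $C^1$ function $f:\cM\to\re$ is \emph{$\mu$-strongly convex} if $f(\gamma(t))-\mu t^2/2$ is convex for every unit-speed geodesic $\gamma$, and \emph{convex} if this holds with $\mu=0$. It is \emph{$\beta$-smooth} if $\|\nabla f(\gamma(t))-P_t\nabla f(\gamma(0))\|\le\beta|t|$ for every such $\gamma$, where $P_t$ is parallel transport along $\gamma$.
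\end{defn}

\begin{assumption}[Convex interpolated PL problem]\label{as:main}
The losses $\ell_1,\dots,\ell_n$ are non-negative, convex and $\beta$-smooth. Their average $\cL$ has infimum zero and is $\alpha$-PL, that is, $\|\nabla\cL\|^2\ge\alpha\cL$. We write $\kappa=\beta/\alpha$.
\end{assumption}

\paragraph{Standard consequences:}
A $\beta$-smooth $f$ satisfies $f(\exp_wv)\le f(w)+\langle\nabla f(w),v\rangle+\frac\beta2\|v\|^2$, and hence $\|\nabla f\|^2\le2\beta f$ if $f\ge0$. A $\mu$-strongly convex function with minimum zero is $2\mu$-PL. Along the gradient flow of $\cL$ we have $\frac{d}{dt}\sqrt{\cL}\le-\frac{\sqrt\alpha}{2}\|\dot w\|$, so the flow has finite length and converges to a zero of $\cL$ (cf.~\cite{KNS16}). Every $\ell_i$ vanishes at such a point. If $D(w)$ denotes the distance from $w$ to the zero set of $\cL$, then
\begin{equation}\label{eq:qg}
\tfrac\alpha4D(w)^2\le\cL(w)\le\tfrac\beta2D(w)^2 .
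\end{equation}

At iteration $t$, mini-batch SGD draws a batch $I_t$ of $m$ independent uniform indices and sets
\begin{equation}\label{eq:sgd}
w_{t+1}=\exp_{w_t}\bigl(-\eta_t\nabla\cL_{I_t}(w_t)\bigr),\qquad \cL_I=\frac1m\sum_{i\in I}\ell_i .
\end{equation}
We first estimate the effect of one step without any reference to curvature.

\begin{claim}\label{cl:free}
Let $f\ge0$ be convex and $\beta$-smooth with $f(z)=0$. Let $w^+=\exp_w(-\eta\nabla f(w))$, where $0<\eta\le1/\beta$. Then
\[
\tfrac12\dist(w^+,z)^2\le\tfrac12\dist(w,z)^2-\eta(1-\eta\beta)f(w)+\eta^2\beta\,\|\nabla f(w)\|\dist(w,z).
\]
\end{claim}

\begin{proof}
Put $G=\|\nabla f(w)\|$, $\gamma(t)=\exp_w(-t\nabla f(w))$ and $\psi(t)=\frac12\dist(\gamma(t),z)^2$. For $0\le t\le\eta$,
\begin{equation}\label{eq:along}
\|\dot\gamma+\nabla f(\gamma)\|\le\beta tG,\qquad f(\gamma(t))\ge(1-2\beta t)f(w),\qquad \dist(\gamma(t),z)\le2\dist(w,z).
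\end{equation}
The first bound holds because $\dot\gamma$ is parallel. The second follows from convexity and $G^2\le2\beta f(w)$, and the third from $G\le\beta\dist(w,z)$. Let $v_t$ be a shortest vector with $\exp_{\gamma(t)}v_t=z$. Convexity gives $\langle\nabla f(\gamma(t)),v_t\rangle\le-f(\gamma(t))$. The function $\psi$ is Lipschitz on $[0,\eta]$, and by the first variation formula, for almost every $t$,
\[
\psi'(t)\le-\langle v_t,\dot\gamma(t)\rangle\le-(1-2\beta t)f(w)+2\beta tG\dist(w,z).
\]
Integrating over $[0,\eta]$ proves the claim.
\end{proof}

\begin{theorem}\label{thm:free}
Suppose that Assumption~\ref{as:main} holds, and let $\nu=\min\{1,\sqrt{m/\kappa}\}$. Mini-batch SGD~\eqref{eq:sgd} with a constant step size $\eta\le\nu/(20\beta)$ satisfies
\[
\E\,\cL(w_t)\le\frac3\nu\Bigl(1-\frac{\alpha\eta}{5}\Bigr)^t\cL(w_0).
\]
\end{theorem}

\begin{proof}
Condition on $w_t$, and write $\cL$, $\nabla\cL$, $D$ for the values at $w_t$. Since the indices are independent, $\E\|\nabla\cL_{I_t}\|^2\le\|\nabla\cL\|^2+2\beta\cL/m$. Apply Claim~\ref{cl:free} to $\cL_{I_t}$, with $z$ a zero of $\cL$ nearest to $w_t$. By~\eqref{eq:qg},
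\begin{align*}
\E\,\tfrac12D(w_{t+1})^2
&\le\tfrac12D^2-\tfrac{19}{20}\eta\cL+\tfrac{\eta\nu}{20}\cdot2\sqrt{\cL/\alpha}\,\Bigl(\|\nabla\cL\|+\sqrt{2\beta\cL/m}\Bigr)\\
&\le\tfrac12D^2-\tfrac34\eta\cL+\tfrac{\eta\nu}{20\alpha}\|\nabla\cL\|^2 .
\end{align*}
The last step uses $2\nu\sqrt{\cL/\alpha}\,\|\nabla\cL\|\le\cL+\frac\nu\alpha\|\nabla\cL\|^2$ and $\nu\sqrt{\kappa/m}\le1$. As in the proof of~\cite[Theorem~1]{BBM18}, smoothness gives
\[
\E\,\cL(w_{t+1})\le\cL-\tfrac\eta2\|\nabla\cL\|^2+\tfrac{\eta^2\beta^2}{m}\cL .
\]
Let $\Phi=\frac12D^2+\frac\nu\alpha\cL$. Since $\frac\nu\alpha\cdot\frac{\eta^2\beta^2}{m}\le\frac\eta{20}$, the two inequalities yield $\E\,\Phi(w_{t+1})\le\Phi-\frac7{10}\eta\cL$. The theorem follows because $\frac\nu\alpha\cL\le\Phi\le\frac3\alpha\cL$.
\end{proof}

\section{Faster Convergence under a Curvature Bound}\label{sec:curv}

In this section $\cM$ is a Hadamard manifold with sectional curvature in $[-k^2,0]$. We use three standard comparison facts~\cite{P16}.
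\begin{enumerate}
\item[(a)] At distance $\rho$ from $z$, the Hessian of $\frac12\dist(\cdot,z)^2$ has eigenvalues in $[1,1+k\rho]$.
\item[(b)] If $J$ is a Jacobi field along a geodesic of speed $\rho$, then $\|J\|$ is convex and $\|J''\|\le k^2\rho^2\|J\|$.
\item[(c)] On the ball of radius $\rho$ about the origin of $T_y\cM$, the map $\exp_y$ is $\frac{\sinh k\rho}{k\rho}$-Lipschitz.
\end{enumerate}

\begin{theorem}\label{thm:curv}
Suppose that Assumption~\ref{as:main} holds on such a manifold, and let $\zeta\ge1+kD(w_0)$. For any batch size and any constant step size $\eta\le1/(16\beta\zeta^{2/3})$, the sequence $D(w_t)$ is non-increasing and
\[
\E\,\cL(w_t)\le2\kappa\Bigl(1-\frac{\alpha\eta}{8}\Bigr)^t\cL(w_0).
\]
\end{theorem}

\begin{proof}
The idea is to slide the whole step a little toward the minimizer. If the step bends strongly outward, its shifted copy is noticeably shorter. The gradient along the copy is not much larger, so the loss drops by less there, and convexity limits this discrepancy. The outcome is the following claim.

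\begin{claim}\label{cl:curv}
In the setting of Claim~\ref{cl:free}, if $\zeta\ge1+k\dist(w,z)$ and $\eta\le1/(16\beta\zeta^{2/3})$, then
$\dist(w^+,z)^2\le\dist(w,z)^2-\frac\eta2f(w)$.
\end{claim}

To prove it, keep the notation $G,\gamma,\psi$. If $G=0$, then $f(w)=0$ and there is nothing to show. Otherwise rescale the metric and $f$ so that $\dist(w,z)=\beta=1$. If $G\ge8\eta$, then $\eta^2G\le\eta G^2/8\le\eta f(w)/4$, and Claim~\ref{cl:free} suffices. So assume $0<G<8\eta$. Put $s=64\eta^2$, and note that $s\le\frac14$ and $\zeta^2s^2\le\eta$.

Let $y(t)$ be the point a fraction $s$ of the way from $\gamma(t)$ to $z$, and let $\Delta(t)=f(\gamma(t))-f(y(t))$. By convexity,
\begin{equation}\label{eq:Delta}
\Delta(t)\ge sf(\gamma(t)),\qquad \Delta(0)+s\psi'(0)\le0 .
\end{equation}

We first bound the speed of $y$. Parametrize the geodesics from $\gamma(t)$ to $z$ on $[0,1]$. They have speed at most $2$, and their derivative in $t$ is a Jacobi field $J$ with
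\[
J(0)=\dot\gamma,\quad J(s)=\dot y,\quad J(1)=0,\quad \langle J(0),J'(0)\rangle=-\psi''(t).
\]
By (a), $\|J'(0)\|\le2\zeta G$. By (b), $\|J\|\le G$ and $\|J''\|\le4\zeta^2G$. Taylor's formula in a parallel frame gives $\|\dot y\|\le(G^2-2s\psi''+4\zeta^2s^2G^2)^{1/2}+2\zeta^2s^2G$. Hence
\begin{equation}\label{eq:speed}
\|\dot y\|\le G\qquad\text{and}\qquad\|\dot y\|\le G-s\psi''/G+4\eta G .
\end{equation}

Next we bound the gradient at $y=y(t)$. Let $v=\exp_y^{-1}\gamma(t)$. Then $\|v\|\le2s$, and $\langle\nabla f(y),v\rangle\ge0$ because $f$ is non-decreasing along geodesics leaving $z$. Let $u$ be a unit vector with $\langle\nabla f(y),u\rangle=\|\nabla f(y)\|$. Put $h=2\eta G\le s$ and $p=\exp_y(v+hu)$. We apply (c) with $\rho=3s$. Since $3ks\le3\sqrt\eta\le1$ and $\frac{\sinh x}{x}\le1+\frac{x^2}5$ for $0<x\le1$, we get $\dist(p,\gamma(t))\le(1+2\eta)h$. Convexity at $y$ and smoothness at $\gamma(t)$ now give
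\[
f(y)+h\|\nabla f(y)\|\le f(p)\le f(\gamma(t))+(1+\eta)G(1+2\eta)h+\tfrac12(1+2\eta)^2h^2 ,
\]
and therefore
\begin{equation}\label{eq:grad}
\|\nabla f(y)\|\le G+\Bigl(5\eta G+\frac{\Delta}{2\eta G}\Bigr).
\end{equation}

By~\eqref{eq:along}, $\Delta'\le-(1-\eta)G^2+\|\nabla f(y)\|\,\|\dot y\|$. Multiply the leading $G$ in~\eqref{eq:grad} by the second bound in~\eqref{eq:speed}, and the bracket by the first. This gives
\[
(\Delta+s\psi')'\le10\eta G^2+\frac{\Delta}{2\eta}.
\]
Let $S=\int_0^\eta\Delta$. By~\eqref{eq:Delta}, $\Delta(t)+s\psi'(t)\le10\eta G^2t+S/(2\eta)$ on $[0,\eta]$. A second integration gives $s(\psi(\eta)-\psi(0))\le5\eta^3G^2-S/2$. By~\eqref{eq:along} and~\eqref{eq:Delta}, $S\ge\frac{15}{16}s\eta f(w)$. Thus
\[
\psi(\eta)-\psi(0)\le\tfrac5{32}\eta f(w)-\tfrac{15}{32}\eta f(w)\le-\tfrac14\eta f(w),
\]
which proves the claim.

We return to the theorem. Apply Claim~\ref{cl:curv} to $\cL_{I_t}$ and a zero of $\cL$ nearest to $w_t$. By induction $D(w_t)$ is non-increasing, so the same $\zeta$ serves at every step. Taking expectations and using~\eqref{eq:qg}, we get $\E D(w_{t+1})^2\le(1-\alpha\eta/8)\,\E D(w_t)^2$. Another use of~\eqref{eq:qg} finishes the proof.
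\end{proof}

\section{A Hadamard Surface That Traps SGD}\label{sec:trap}

We now show that for $m=1$ the larger of the two step sizes above is optimal up to a constant. Inside the unit disc, the example is linear least squares with two samples in the Euclidean plane. All of its curvature lies in a thin band just outside the disc, and this band turns the steps of SGD back.

\begin{theorem}\label{thm:trap}
There is an absolute constant $C_0$ with the following property. For all $\beta>0$ and $\kappa,\zeta\ge C_0$, there are a Hadamard surface with curvature in $[-k^2,0]$, two losses satisfying Assumption~\ref{as:main} whose average $\cL$ is $\frac\alpha2$-strongly convex, and a point $w_0$ with $1+kD(w_0)\le\zeta$, such that the following holds. If $m=1$ and
\[
\frac{C_0}{\beta}\max\bigl\{\kappa^{-1/2},\zeta^{-2/3}\bigr\}\le\eta_t\le\frac2\beta\qquad\text{for all }t,
\]
then $\cL(w_t)\ge\frac12\cL(w_0)>0$ for all $t$ and for every sequence of sampled indices.
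\end{theorem}

\begin{proof}
We fix a large absolute constant $A$, and then take $\delta>0$ small in terms of $A$. The letter $C$ denotes constants that depend on neither. Put $\tau=\delta^2$ and $r_0=1+2\tau$.

\medskip\noindent\emph{The surface.}
Let $\chi$ be smooth and convex, with $\chi(r)=0$ for $r\le1$, $\chi'(r)=1$ for $r\ge1+\tau$, and $\chi''\le2/\tau$. Then $(r-1-\tau)_+\le\chi\le(r-1)_+$. Let $B:[-\pi,\pi]\to[0,1/\delta]$ be smooth, equal to $1/\delta$ for $|\theta|\le\delta$ and to $0$ for $|\theta|\ge\frac12$, with
\begin{equation}\label{eq:B}
(\delta+|\theta|)B\le C,\qquad(\delta+|\theta|)|B'|\le C(1+B).
\end{equation}
For example, take $B=\omega(\theta)/(\delta\,u(\theta/\delta))$. Here $u\ge1$ is a fixed smooth function equal to $1$ on $[-1,1]$ and to $|x|$ for $|x|\ge2$, and $\omega$ is a fixed cutoff supported in $[-\frac12,\frac12]$ and equal to $1$ on $[-\frac14,\frac14]$.

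Give the plane the metric $dr^2+F^2d\theta^2$ in polar coordinates, where
\[
F=r+\chi(r)B(\theta).
\]
This metric is smooth and complete, and $r$ is the distance to the origin. Its curvature $-F_{rr}/F$ lies in $[-2\delta^{-3},0]$. For $r\ge1$, the bounds $\tau B\le\delta$ and $0\le r\chi'-\chi\le2$ give
\begin{equation}\label{eq:F}
1\le F_r\le1+B,\qquad(r-1)(1+B)\le F,\qquad0\le\frac{F_r}F-\frac1r=\frac{B(r\chi'-\chi)}{rF}\le\frac{2B}{r^2}.
\end{equation}

\noindent\emph{The losses.}
Fix a smooth even function $q_1$ that is non-decreasing in $|x|$, equal to $x^2$ for $|x|\le\frac12$, and equal to $1$ for $|x|\ge1$. Let $q(\phi)=\delta^2q_1(\phi/\delta)$. Let $Q$ be the $C^1$ function that vanishes on $[0,1]$, has $Q''=A/\tau$ on $(1,r_0)$, and is affine beyond $r_0$. Thus $0\le Q'\le2A$ and $Q\le2A(r-1)_+$. Let $P(r)=\frac12A^2(r-r_0)_+^2$, and define
\[
\ell_\pm=\tfrac12r^2\sin^2\phi+Q(r)q(\phi)+P(r),\qquad\phi=\theta\mp\delta .
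\]
Both losses are non-negative and $C^1$, and both vanish at the origin.

\begin{claim}\label{cl:convex}
The losses $\ell_\pm$ are convex and $CA^2$-smooth, and $\cL$ is $\frac{\delta^2}{10}$-strongly convex.
\end{claim}

Since $r^2$ is strongly convex, a geodesic meets each of the circles $r=1$ and $r=r_0$ at most twice. So it is enough to bound the Hessian off these circles. Write $s=\sin\phi$, $c=\cos\phi$ and $\xi=s\,dr+rc\,d\theta$. The non-zero Christoffel symbols are $\Gamma^r_{\theta\theta}=-FF_r$, $\Gamma^\theta_{r\theta}=F_r/F$ and $\Gamma^\theta_{\theta\theta}=F_\theta/F$. Hence
\[
\Hess\ell_\pm=\xi^2+N\,dr^2+2E\,dr\,d\theta+(W_1+W_2)\,d\theta^2,
\]
where
\begin{align*}
N&=Q''q+P'', & E&=-\Bigl(\frac{F_r}F-\frac1r\Bigr)r^2sc+\Bigl(Q'-\frac{QF_r}F\Bigr)q',\\
W_1&=(FF_r-r)rs^2+FF_r(Q'q+P'), & W_2&=Qq''-\frac{F_\theta}F\bigl(r^2sc+Qq'\bigr).
\end{align*}
We show that
\begin{equation}\label{eq:hess}
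\Hess\ell_\pm\ge\tfrac12\xi^2+\tfrac12FF_rP'\,d\theta^2 .
\end{equation}
Everywhere $N\ge0$ and $W_1\ge FF_rP'$. If $r<1$ or $|\theta|>\frac12$, then $E=W_2=0$ and~\eqref{eq:hess} follows.

Now let $r>1$ and $|\theta|\le\frac12$, so that $c\ge\frac12$. Put $b=\sqrt q/\delta\le1$, which is within constant factors of $\min\{1,|\phi|/\delta\}$. The definitions and~\eqref{eq:B} give
\[
N\ge Ab^2,\quad(1+B)|\phi|\le Cb,\quad|B'\phi|\le C(1+B),\quad|q'|\le C\delta b\le C|\phi|,\quad|q''|\le C .
\]
Together with~\eqref{eq:F}, these imply
\begin{equation}\label{eq:EW}
|E|\le C(1+A\delta)b\le Cb,\qquad|W_2|\le CA\,r(r-1)(1+B).
\end{equation}
We have $FF_rP'\ge A^2r(1+B)(r-r_0)_+$ and $r-1\le(r-r_0)_++2\tau$. So for $A$ large and $\delta$ small,
\[
|W_2|\le\tfrac12FF_rP'+CA\delta r\le\tfrac12FF_rP'+\tfrac1{32}r^2 .
\]
Moreover,
\[
\tfrac12\xi^2\ge\tfrac1{16}r^2d\theta^2-\tfrac12s^2dr^2,\qquad 2|E\,dr\,d\theta|\le32E^2dr^2+\tfrac1{32}r^2d\theta^2 .
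\]
For $A$ large, $N\ge Ab^2\ge\frac12s^2+32E^2$. Adding these estimates proves~\eqref{eq:hess}.

The Hessian is therefore positive semidefinite, and its norm is at most its trace. For $r<1$ the trace is $1$. For $r>1$, by~\eqref{eq:F} and~\eqref{eq:EW}, it is
\[
s^2+N+\frac{r^2c^2+W_1+W_2}{F^2}\le1+A^2+(1+B)(s^2+2A\delta^2)+A^2+CA\le CA^2 .
\]
In Cartesian coordinates, $\xi=\cos\delta\,dy\mp\sin\delta\,dx$. So the average of $\xi^2$ over the two signs is at least $\sin^2\delta\,(dr^2+r^2d\theta^2)$. Also $F\le2r+F_rP'$, which gives $F^2\le4r^2+2FF_rP'$. Averaging~\eqref{eq:hess} yields $\Hess\cL\ge\frac18\sin^2\delta\,(dr^2+F^2d\theta^2)$. This proves Claim~\ref{cl:convex}.

\medskip\noindent\emph{The trap.}
Let $\Omega=\{r\ge r_0,\ |\theta|\le\delta\}$. On $\Omega$ we have $|\phi|\le2\delta$, and $\partial_\theta\ell_\pm=r^2sc+Qq'$ has the sign of $\phi$. Fix $K=CA^2$ so large that the losses are $K$-smooth and, on $\Omega$,
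\[
\tfrac12|\phi|\le|\partial_\theta\ell_\pm|\le Kr^2|\phi|,\qquad0\le\partial_r\ell_\pm=rs^2+Q'q+P'\le K(\phi^2+r-r_0).
\]

\begin{claim}\label{cl:trap}
If $216K\delta\le\eta\le1/(20K)$, then a gradient step of size $\eta$ on either loss maps $\Omega$ into $\Omega$.
\end{claim}

Let $(r(t),\theta(t))$, $0\le t\le\eta$, be the geodesic of the step. We write $r,\phi,\partial_\theta\ell$ for the values at its starting point. Since $r(t)$ is convex,
\begin{equation}\label{eq:rt}
r(t)-r_0\ge(1-Kt)(r-r_0)-Kt\phi^2\ge\tfrac12(r-r_0)-\tau .
\end{equation}
In particular $r(t)\ge\max\{1+\tau,r/2\}$. While $|\theta(t)|\le\delta$ we have $F_\theta=0$, and the geodesic equations give
\[
F^2\dot\theta=-\partial_\theta\ell,\qquad\ddot r=FF_r\dot\theta^2=F_r(\partial_\theta\ell)^2/F^3 .
\]
So $\theta(t)$ moves toward $\pm\delta$, which is at angular distance $|\phi|$, with speed at most $4K|\phi|$. It therefore stays in $[-\delta,\delta]$.

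If $r-r_0\ge2\tau$, then~\eqref{eq:rt} gives $r(\eta)\ge r_0$. Otherwise the gradient has norm at most $10K\delta$, so $r(t)\le1+4\tau+\delta/2\le1+\delta$. Along the step we then have $F\le3$ and $F_r\ge1/\delta$, so that $\ddot r\ge\phi^2/(108\delta)$. Hence
\begin{equation}\label{eq:out}
r(\eta)-r_0\ge\eta\phi^2\Bigl(\frac{\eta}{216\delta}-K\Bigr)\ge0,
\end{equation}
which proves Claim~\ref{cl:trap}.

\medskip
Take $w_0=(r_0,0)$. On $\Omega$ we have $\cL\ge\frac12r_0^2\sin^2\delta$, while $\cL(w_0)=\frac12r_0^2\sin^2\delta+2A\delta^4$. So $\cL\ge\frac12\cL(w_0)$ on $\Omega$.

It remains to match the parameters. By rescaling the losses we may assume $\beta=40K$, so that $2/\beta=1/(20K)$. Set $\delta=\sqrt{200K}\,\max\{\kappa^{-1/2},\zeta^{-2/3}\}$, which is as small as required if $C_0$ is large. Then $\delta^2/10\ge\alpha/2$, and $k^2=2\delta^{-3}$ satisfies $1+kr_0\le3\delta^{-3/2}\le\zeta$. For $C_0$ large, all the step sizes in the theorem are covered by Claim~\ref{cl:trap}.
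\end{proof}

For $\eta>216K\delta$, inequality~\eqref{eq:out} shows that the first step strictly increases the distance to the origin, which minimizes both losses. So the exponent $2/3$ in Claim~\ref{cl:curv} cannot be lowered, even for one step of gradient descent on a single convex function.

\section{A Lower Bound for Mini-Batches and Its Implications}\label{sec:batch}

We turn to larger batches and varying step sizes. By a \emph{step size rule} we mean a deterministic choice of $\eta_t\in(0,2/\beta]$ as a function of $t$ and of the numbers $\cL_{I_j}(w_j)$ and $\|\nabla\cL_{I_j}(w_j)\|$ for $j\le t$. This covers all fixed schedules bounded by $2/\beta$, as well as stochastic Polyak steps capped at that value. The next example depends on the rule and on the horizon, and we do not control the sign or the size of its curvature.

\begin{theorem}\label{thm:batch}
Let $C_1=256000$, $\beta>0$, $\kappa\ge C_1m$ and $\bar\eta=\frac{C_1}\beta\sqrt{m/\kappa}$. Fix a step size rule, a horizon $T$, and $n\ge mT$. There are a complete metric on $\re^{n+1}$, $n$ losses that satisfy Assumption~\ref{as:main} and are each $\frac\alpha2$-strongly convex, and a point $w_0$ with $\cL(w_0)>0$, such that the following holds. With probability at least $1-(mT)^2/n$, for all $t\le T$,
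\[
\frac{\cL(w_t)}{\cL(w_0)}\ \ge\ \frac12\prod_{j<t}\Bigl(1-8\alpha\eta_j\Bigl(1-\frac{\eta_j}{\bar\eta}\Bigr)\Bigr)^2\ \ge\ \frac12\Bigl(1-\frac{2C_1\sqrt m}{\kappa^{3/2}}\Bigr)^{2t}.
\]
In particular, for a constant step size in $(\bar\eta,2/\beta]$ the loss grows exponentially up to time $T$.
\end{theorem}

\begin{proof}
The second inequality follows by minimizing each factor over $\eta_j$. For the first, rescale so that $\beta=8$, and hence $\eta_t\le\frac14$. Put $\delta=4/\sqrt\kappa$, so that $\alpha=\delta^2/2$ and $\delta\sqrt m\le\frac1{10}$. Norms and gradients below are Euclidean unless stated otherwise. On $\re\times\re^n$, with points $(x,y)$, let $w_0=(1,0)$ and
\[
\ell_i^0(x,y)=\tfrac12\|y-\delta x\,\mathbf e_i\|^2+\tfrac12\delta^2x^2 .
\]
The Euclidean Hessian $H_i$ of $\ell_i^0$ satisfies, for $v=(v_x,v_y)$,
\begin{equation}\label{eq:Hi}
\max\bigl\{\tfrac12\|v_y\|^2,\ \tfrac13\delta^2\|v\|^2\bigr\}\le H_i(v,v)\le2\|v\|^2 .
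\end{equation}
Call a sequence of at most $T$ batches \emph{good} if all of its indices are distinct. The first $T$ batches are good with the stated probability. We first prescribe a curved arc for every step of every good sequence. We then change the metric so that these arcs become geodesics.

\medskip\noindent\emph{The arcs.}
We maintain the following properties after $t$ steps. All good sequences lead to the same $x_t>0$, and to vectors $y_t$ that are coordinate permutations of one another. The vector $y_t$ is a positive constant on each of the $t$ batches and is zero elsewhere. Finally, $\|y_t\|<\rho_t$, where $\rho_t=\delta x_t/\sqrt m$.

Drop the subscript $t$, and let $I$ be the next batch. Put
\[
a=\frac{\delta x}m\sum_{i\in I}\mathbf e_i,\qquad g=\|a-y\|,\qquad u=\frac{a-y}{g}.
\]
Since $a\perp y$ and $\|a\|=\rho$, we have $\rho\le g\le\sqrt2\rho$. The average of the $\ell_i^0$ over $I$ has value $\frac12\|y\|^2+\delta^2x^2$ and gradient $(2\delta^2x,\,y-a)$ at the current point. So the rule returns the same $\eta$ for all good sequences.

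The arc is $p\mapsto(X(p),\,y+pu)$, where $X:\re\to\re$ is smooth, $X(0)=x$, $X'(0)=-2\delta^2x/g$, and
\[
0\le X''\le\frac1{100\rho},\qquad\operatorname{supp}X''\subset\Bigl(0,\frac{\eta g}4\Bigr)\setminus\Sigma,\qquad\int X''\ge\frac{\eta g}{500\rho}.
\]
Here $\Sigma$ is a finite set specified below, and we use the same $X$ for all good sequences. The arc starts in the direction of the negative batch gradient, and $|X'|\le\frac15$ everywhere. We end the arc at the value $p_*$ where its length is $\eta$ times the norm of that gradient. Then $\eta g/2\le p_*\le2\eta g$. Its endpoint is the next point $(x_+,y_+)$, and
\begin{equation}\label{eq:x}
x_+=x+X'(0)p_*+\int(p_*-p)X''\,dp\ \ge\ x\Bigl(1-4\delta^2\eta+\frac{\delta\eta^2}{2000\sqrt m}\Bigr).
\end{equation}
The last factor equals $1-8\alpha\eta(1-\eta/\bar\eta)$. With $\sigma=p_*/g\le\frac12$ we have $y_+=(1-\sigma)y+\sigma a$ and $x_+\ge(1-2\delta^2\sigma)x$. Hence
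\[
\|y_+\|^2\le\bigl((1-\sigma)^2+\sigma^2\bigr)\rho^2\le(1-\sigma)\rho^2<(1-2\delta^2\sigma)^2\rho^2\le\rho_+^2,
\]
and the properties are maintained.

We identify arcs of the same step that have the same pair $(y,a)$. Two different segments $[y,a]$ of one step share at most one point. For $t=0$ this holds because they leave the origin in different directions. For $t\ge1$, each segment is the whole intersection of its line with the non-negative orthant, and $\|y\|<\|a\|$ tells its endpoints apart. Let $\Sigma$ be the finite set of values $p$ for which some point $y+pu$ lies on two of these segments. This set does not depend on the function $X$ of the current step.

Call the image of $\operatorname{supp}X''$ the \emph{bent part} of an arc. By the choice of $\Sigma$, it avoids all other arcs of the same step. It also avoids the arcs of other steps. Indeed, for $p>0$ the vector $y+pu$ has exactly $m(t+1)$ non-zero coordinates, and every starting point other than $w_0$ is an endpoint of the preceding step. There are finitely many arcs. So the bent parts have pairwise disjoint bounded open neighborhoods $U$, each avoiding the origin, all endpoints, and all other arcs.

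Fix an arc, and let $\Pi$ be the orthogonal projection onto the span of $(1,0)$ and $(0,u)$. The unit vector $u$ is constant on blocks of $m$ coordinates and zero elsewhere, so $|u_i|\le1/\sqrt m$. At a point $(x',y')$ of the arc we have $0<x'\le2x$ and $\|y'\|\le\rho$. Thus, for every $i$,
\[
|\partial_x\ell_i^0|=|2\delta^2x'-\delta y'_i|\le\rho/2,\qquad|\langle\nabla_y\ell_i^0,u\rangle|=|\langle y',u\rangle-\delta x'u_i|\le3\rho .
\]
After shrinking $U$, we may assume that
\begin{equation}\label{eq:Pi}
\|\Pi\nabla\ell_i^0\|\le4\rho\quad\text{on }U\text{, for all }i .
\end{equation}

\noindent\emph{The metric and the losses.}
Regard $p=\langle y'-y,u\rangle$ and $h=x'-X(p)$ as functions of $(x',y')\in U$. The curvature vector of the arc is $\lambda\nabla h$, where $\lambda=X''/(1+X'^2)^2$. Choose smooth cutoffs $\omega_1,\omega_2$ with values in $[0,1]$ and compact support in $U$, such that $\omega_1=1$ on the bent part and $\omega_2=1$ on $\operatorname{supp}\omega_1$. Choose a smooth $\Psi_1$ supported in $[-1,1]$, with $\Psi_1(0)=0$, $\Psi_1'(0)=1$ and $|\Psi_1'|\le1$. Choose a smooth $\Psi_2$ whose second derivative has compact support, takes values in $[0,1]$, and equals $1$ on $[-1,1]$. For small $\tau>0$, define on $U$
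\[
\varphi=\omega_1\lambda\,\tau\Psi_1(h/\tau),\qquad
\mathfrak g=\mathfrak g_{\rm Eucl}+(e^{2\varphi}-1)(dx^2+dp^2),\qquad
\ell_i=\ell_i^0+\omega_2\,\tau^2\Psi_2(h/\tau).
\]
Do this for every arc, and leave the metric and the losses unchanged elsewhere. The metric is complete because it is Euclidean outside a compact set. Its Christoffel form $\Gamma$ is given on $U$ by
\begin{equation}\label{eq:chr}
\mathfrak g(\Gamma(v,v),v')=e^{2\varphi}\bigl(2\,d\varphi(v)\langle\Pi v,\Pi v'\rangle-d\varphi(v')\|\Pi v\|^2\bigr).
\end{equation}
On the arc, $\varphi=0$, and $\nabla\varphi=\lambda\nabla h$ is the curvature vector. So the unit tangent $v$ satisfies $\Gamma(v,v)=-\lambda\nabla h$, and the arc is a geodesic of $\mathfrak g$ with unchanged length. Nothing has changed near the endpoints. Therefore SGD follows the prescribed arcs on every good sequence.

\medskip\noindent\emph{Convexity and smoothness.}
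Below, $O(\tau)$ is uniform in the point, with a constant that depends on the choices made before $\tau$. Since $\Psi_1$ and $\Psi_2'$ are bounded,
\[
\varphi=O(\tau),\qquad\nabla\varphi=\omega_1\lambda\Psi_1'(h/\tau)\nabla h+O(\tau),\qquad\nabla\ell_i=\nabla\ell_i^0+O(\tau).
\]
For a Euclidean unit vector $v$, the Riemannian Hessian on $U$ is therefore
\[
\Hess\ell_i(v,v)=H_i(v,v)+\omega_2\Psi_2''(h/\tau)\,dh(v)^2-d\ell_i(\Gamma(v,v))+O(\tau).
\]
The third term vanishes off $\operatorname{supp}\varphi$. The vector $\nabla h$ lies in the range of $\Pi$ and has squared norm at most $2$. So~\eqref{eq:Pi} and~\eqref{eq:chr} give
\[
|d\ell_i(\Gamma(v,v))|\le3\cdot\frac{2}{100\rho}\cdot4\rho+O(\tau)=\frac6{25}+O(\tau).
\]
On $\operatorname{supp}\varphi$ we have $\omega_2\Psi_2''=1$, and by~\eqref{eq:Hi} the first two terms add up to at least
\[
\tfrac12\|v_y\|^2+\bigl(v_x-X'\langle v_y,u\rangle\bigr)^2\ge\tfrac12\|v_y\|^2+\tfrac12v_x^2-\tfrac1{25}\|v_y\|^2\ge\tfrac25 .
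\]
Thus $\frac13\delta^2-O(\tau)\le\Hess\ell_i(v,v)\le5+O(\tau)$ everywhere. For $\tau$ small, each $\ell_i$ is $8$-smooth and $\frac{\delta^2}4$-strongly convex for $\mathfrak g$, and $\frac{\delta^2}4=\frac\alpha2$. The origin is a critical point of each $\ell_i$ with value zero, so $\ell_i\ge0$ and Assumption~\ref{as:main} holds.

Finally, $\cL(w_0)=\delta^2$, and $\cL(w_t)\ge\frac12\delta^2x_t^2$ on good sequences. The theorem now follows from~\eqref{eq:x}.
\end{proof}

Together, the four theorems determine the \emph{iteration complexity} of SGD on two classes of problems. By this we mean the least $T$ for which some constant step size gives $\E\,\cL(w_T)\le\varepsilon\cL(w_0)$ on every problem of the class, in every dimension and for every $n$.

\begin{corollary}
Let $\kappa$ exceed a suitable absolute constant, and let $0<\varepsilon\le1/\kappa$. Consider the problems that satisfy Assumption~\ref{as:main} with given $\alpha$ and $\beta$.
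\begin{enumerate}
\item[(i)] Over all complete manifolds, the iteration complexity at batch size $m$ is
\[
\Theta\Bigl(\kappa\max\bigl\{1,\sqrt{\kappa/m}\bigr\}\log\tfrac1\varepsilon\Bigr).
\]
It has the same order if step size rules are allowed.
\item[(ii)] Over Hadamard manifolds with curvature in $[-k^2,0]$ and starting points with $1+kD(w_0)\le\zeta$, the iteration complexity at batch size $1$ is
\[
\Theta\Bigl(\kappa\min\bigl\{\sqrt\kappa,\ \zeta^{2/3}\bigr\}\log\tfrac1\varepsilon\Bigr).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds follow from Theorems~\ref{thm:free} and~\ref{thm:curv}, whose prefactors are $O(1/\varepsilon)$.

For the lower bounds, consider first two losses on $\re$. The loss $\frac\beta2w^2$ rules out constant steps above $2/\beta$. The loss $\frac\alpha4w^2$ is $\alpha$-PL, and it is multiplied by $(1-\alpha\eta_t/2)^2$ at each step. So steps bounded by $\eta\le2/\beta$ require $T=\Omega\bigl(\frac1{\alpha\eta}\log\frac1\varepsilon\bigr)$. This proves (i) when $\kappa<C_1m$, and (ii) when $\zeta<C_0$.

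In the remaining case of (i), apply Theorem~\ref{thm:batch} with $n=2(mT)^2$. In the remaining case of (ii), Theorem~\ref{thm:trap} forces $\eta\le\frac{C_0}\beta\max\{\kappa^{-1/2},\zeta^{-2/3}\}$, and the loss $\frac\alpha4w^2$ then gives the stated bound.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BBM18} R.~Bassily, M.~Belkin, and S.~Ma. On exponential convergence of SGD in non-convex over-parametrized learning. arXiv:1811.02564, 2018.

\bibitem{B13} S.~Bonnabel. Stochastic gradient descent on Riemannian manifolds. \emph{IEEE Transactions on Automatic Control}, 58(9), 2013.

\bibitem{C26} C.~Criscitiello. Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space. arXiv:2610.26815, 2026.

\bibitem{CB22} C.~Criscitiello and N.~Boumal. Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. In \emph{COLT}, 2022.

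\bibitem{CB23} C.~Criscitiello and N.~Boumal. Curvature and complexity: Better lower bounds for geodesically convex optimization. In \emph{COLT}, 2023.

\bibitem{HM21} L.~Hamilton and A.~Moitra. A no-go theorem for robust acceleration in the hyperbolic plane. In \emph{NeurIPS}, 2021.

\bibitem{KNS16} H.~Karimi, J.~Nutini, and M.~Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-\L{}ojasiewicz condition. In \emph{ECML PKDD}, 2016.

\bibitem{KK26} S.~Kassing and T.~Kruse. Optimal asymptotic rates for (stochastic) gradient descent under the local PL-condition: A geometric approach. arXiv:2605.14663, 2026.

\bibitem{LDBDM23} C.~Liu, D.~Drusvyatskiy, M.~Belkin, D.~Davis, and Y.-A.~Ma. Aiming towards the minimizers: Fast convergence of SGD for overparametrized problems. arXiv:2306.02601, 2023.

\bibitem{MBB18} S.~Ma, R.~Bassily, and M.~Belkin. The power of interpolation: Understanding the effectiveness of SGD in modern over-parametrized learning. In \emph{ICML}, 2018.

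\bibitem{MRP24} D.~Mart\'inez-Rubio, C.~Roux, and S.~Pokutta. Convergence and trade-offs in Riemannian gradient descent and Riemannian proximal point. arXiv:2403.10429, 2024.

\bibitem{P16} P.~Petersen. \emph{Riemannian Geometry}. Springer, third edition, 2016.

\bibitem{YFL23} P.~Yue, C.~Fang, and Z.~Lin. On the lower bound of minimizing Polyak-\L{}ojasiewicz functions. In \emph{COLT}, 2023.

\bibitem{ZRS16} H.~Zhang, S.~J.~Reddi, and S.~Sra. Riemannian SVRG: Fast stochastic optimization on Riemannian manifolds. In \emph{NeurIPS}, 2016.

\bibitem{ZS16} H.~Zhang and S.~Sra. First-order methods for geodesically convex optimization. In \emph{COLT}, 2016.

\end{thebibliography}
\end{document}
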